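# Optimal estimation of entropy and transfer entropy rates for chains with unbounded memory under coupling from the past

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stationary processes on $q$ symbols that can be sampled by coupling from the past, with a coalescence time whose tail is at most $Me^{-\delta j}$, where $M\ge q^3$. We prove that the minimax risk for estimating the entropy rate or the transfer entropy rate from $n$ observations is $n^{-\min\{1/2,\ \delta/(\delta+\log q)\}+o(1)}$. Estimators that use neither $\delta$ nor $M$ attain this rate. They satisfy a central limit theorem when $\delta>\log q$, whereas no estimator is uniformly $\sqrt n$-consistent when $\delta<\log q$. Neither continuity nor non-nullness is assumed, and the observed process may be one component of an arbitrarily large hidden system.

## 1. Introduction

The transfer entropy rate from a process $\boldsymbol X$ to a process $\boldsymbol Y$ is the gain, in logarithmic loss, from using the past of both processes to predict $\boldsymbol Y$ instead of the past of $\boldsymbol Y$ alone. Since Schreiber (2000), it has served as a nonlinear measure of Granger causality. Like the entropy rate, it involves the infinite past, and an estimator must recover it from a finite trajectory.

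Santana and Ferreira (2026) studied this problem for chains governed by possibly discontinuous $g$-functions that admit a coupling-from-the-past (CFTP) construction. They proved that the plug-in estimators concentrate around their means. Under non-nullness and exponential $\beta$-mixing, they showed that the bias vanishes, without a rate. They left open the weakening of these two assumptions and the central limit theorem.

We determine how accurately the two rates can be estimated, by any method, when the coalescence time has an exponential tail of rate $\delta$. On an alphabet of size $q$, the answer is governed by

$$\alpha:=\frac{\delta}{\delta+\log q}.$$

The optimal error is $n^{-\min\{\alpha,1/2\}+o(1)}$, and Gaussian inference at the scale $\sqrt n$ is possible as soon as $\delta>\log q$ (Theorems 2 and 3). Only the observed alphabet enters the exponent. The plug-in estimators do not achieve this: their worst-case error is at least of order $1/\log n$ even when coalescence takes one step (Proposition 1).

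The difficulty is that fast coalescence does not make the conditional law of the next symbol forget the remote past quickly, so Markov approximation is inadequate. We instead write the law of a sample as a product of Hilbert–Schmidt operators acting on functions of the driving variables. A product of several such operators is extremely close to an operator of rank $n^{o(1)}$. This yields a model with $n^{1-\alpha+o(1)}$ parameters and a universal code with redundancy of that order (Theorem 1).

Perfect simulation goes back to Propp and Wilson (1996) and, for unbounded memory, to Comets, Fernández and Ferrari (2002). It provides a finitary coding by an i.i.d. sequence. Such codings are known to give concentration inequalities (Gallo and Takahashi, 2014; Chazottes, Gallo and Takahashi, 2026) and central limit theorems for fixed regular observables (Briceño, Kosloff and Paviato, 2026). These results do not address the cost of learning the unknown law.

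For the entropy rate, the closest result is that of Gabrielli, Galves and Guiol (2003). They proved asymptotic normality of the conditional plug-in estimator for positive continuous kernels whose variations decay at an exponential rate larger than $\log q$. Central limit theorems for the true log-likelihood, which is not an estimator, are known for mixing processes (see Haydn, 2009). Han et al. (2018) obtained minimax rates for reversible Markov chains on large state spaces. Han, Jiang and Wu (2024) used universal codes to improve on Markov approximation in predicting finite-state hidden Markov chains and renewal processes.

For directed dependence, Kontoyiannis and Skoularidou (2016) found the limit laws of the plug-in estimator under Markov assumptions. Jiao et al. (2013) built estimators from universal probability assignments, with rates when both the pair and the target process are Markov. Our estimators have the form of their first one; the new ingredients are the assignment and its redundancy bound. Representing word probabilities by products of signed matrices is familiar from observable operator models (Jaeger, 2000). Our lower bound uses two priors with matching moments, as in Wu and Yang (2016).

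Section 2 fixes the setting and defines the estimators. Section 3 states the results, and Section 4 compares them with the plug-in method. Section 5 contains the proofs, and Section 6 lists what remains open.

## 2. Notations, definitions and preliminary notions

### 2.1. Notations

The alphabet $\mathcal Z$ has $q\ge2$ elements. We write $[[j,k]]=\mathbb Z\cap[j,k]$, $z_j^k=(z_j,\dots,z_k)$ and $Z_I=(Z_t)_{t\in I}$. For a stationary process with law $\mu$, the law of $Z_1^n$ is $\mu_n$. Block and conditional probabilities are written $\mu(\cdot)$ and $\mu(\cdot\mid\cdot)$.

Logarithms are natural, $h_{\rm b}$ is the binary entropy and $D(\cdot\Vert\cdot)$ is relative entropy. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $q$ and on the parameters $\delta,M$ below. Their values may change from line to line.

### 2.2. Chains with unbounded memory

A $g$-function gives the law $g(\cdot\mid z_{-\infty}^{-1})$ of the next symbol for every past. An *update function* $F$ realizes it from an i.i.d. sequence $(U_t)$, in the sense that $F(U_0,z_{-\infty}^{-1})$ has law $g(\cdot\mid z_{-\infty}^{-1})$. The *coalescence time* $\theta_t$ is the least $j\ge0$ such that the updates driven by $U_{t-j},\dots,U_t$ produce the same symbol at time $t$ from every initial past. When it is finite, that symbol is $Z_t$.

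Our upper bounds use only the following two properties.

**Assumption (A).** There are an i.i.d. sequence $(U_t)$ in a standard Borel space and a measurable map $\Phi$ such that $(Z_t,\theta_t)=\Phi(U_t,U_{t-1},\dots)\in\mathcal Z\times\mathbb N$ and

$$\{\theta_t\le j,\ Z_t=a\}\in\sigma(U_{t-j}^t)\qquad(j\ge0,\ a\in\mathcal Z).$$

**Assumption (B).** For some $\delta>0$ and $M\ge1$, we have $\mathbb P(\theta_0\ge j)\le Me^{-\delta j}$ for all $j\ge0$.

Let $\mathcal F_{\mathcal Z}(\delta,M)$ be the class of laws satisfying (A) and (B). Let $\mathcal G_{\mathcal Z}(\delta,M)$ be the subclass in which $\theta_t$ is the coalescence time of an update function on $\mathcal Z$. This subclass is the CFTP setting of Santana and Ferreira, with an exponential tail.

**Example 1.** Suppose that a chain $(W_t)$ on any state space has a CFTP construction satisfying (B), and that we observe $Z_t=\varphi(W_t)\in\mathcal Z$. Then the law of $\boldsymbol Z$ lies in $\mathcal F_{\mathcal Z}(\delta,M)$. In particular, these classes are closed under taking marginals.

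### 2.3. Entropy and transfer entropy rates

Let $\mathcal Z=\mathcal X\times\mathcal Y$ with $|\mathcal Y|\ge2$, and let $Z_t=(X_t,Y_t)$. We set

$$h(\boldsymbol Y)=\lim_k H(Y_0\mid Y_{-k}^{-1}),\qquad h(\boldsymbol Y\mid\boldsymbol X)=\lim_kH(Y_0\mid Z_{-k}^{-1}),$$

$$T(\boldsymbol X\to\boldsymbol Y)=h(\boldsymbol Y)-h(\boldsymbol Y\mid\boldsymbol X).$$

When only $\boldsymbol Y$ is observed, we take $|\mathcal X|=1$.

### 2.4. Estimators for entropy and transfer entropy rates

We define a probability $Q_n^{\mathcal Z}$ on $\mathcal Z^n$ that depends only on $n\ge3$ and on the alphabet. Put

$$b=\lceil(\log n)^{1/3}\rceil,\qquad d=b\,\lceil n^{24/b}\rceil .$$

A *word* of size $j\ge1$ is an element of $\mathcal Z^{jb}$. A *phrase* $u$ is a $b$-tuple of words, and its size $|u|$ is the sum of their sizes. We also use a dummy phrase $\varnothing$ of size $0$.

Fix $R\in[[1,n]]$. A *run* is a sequence $\mathbf u=(u_1,\dots,u_m)$ of $1\le m\le n$ nondummy phrases, each of size at most $R$, such that $|u_i|+|u_{i+1}|\le R$ for $i<m$.

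An *array* $G$ assigns a $d\times d$ matrix $G(u,u')$ to each pair of phrases, possibly dummy, with $1\le|u|+|u'|\le R$. Its entries lie in $[-2,2]\cap(n^{-20}/d)\mathbb Z$. Set

$$p_G(\mathbf u)=\Big|\big[G(\varnothing,u_1)G(u_1,u_2)\cdots G(u_m,\varnothing)\big]_{11}\Big| .$$

Let $\mathcal A_R$ be the set of arrays with $\sum_{\mathbf u}p_G(\mathbf u)\le2n$, the sum being over runs. It is finite and contains the zero array.

A *piece* is either a run $\mathbf u$, with weight $p_G(\mathbf u)/(4n)$, or a *raw string* in $\mathcal Z^l$ for some $l\in[[1,n]]$, with weight $q^{-l}/(2n)$. The weight of a list of pieces is the product of their weights. Let $Q_G(z_1^n)$ be the total weight of the lists whose concatenation is $z_1^n$.

For $G\in\mathcal A_R$, the weights of the pieces sum to at most one. Hence $Q_G$ has mass at most one: its mass is the probability that a possibly defective renewal process visits $n$. Define

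$$Q_n^{\mathcal Z}(z_1^n)\ \propto\ \sum_{R=1}^n\frac1{n|\mathcal A_R|}\sum_{G\in\mathcal A_R}Q_G(z_n,z_{n-1},\dots,z_1).\tag{2.1}$$

The right-hand side is positive, and normalizing can only increase it. The sample is read backward, as in CFTP.

Using the conditional probabilities of these measures, we define

$$\widehat h_n=-\frac1n\log Q_n^{\mathcal Y}(Y_1^n),\qquad \widehat T_n=\frac1n\sum_{t=1}^n\log\frac{Q_n^{\mathcal Z}(Y_t\mid Z_1^{t-1})}{Q_n^{\mathcal Y}(Y_t\mid Y_1^{t-1})}.$$

## 3. Main results

Recall that $\alpha=\delta/(\delta+\log q)$. For a sufficiently large constant $C$, let

$$r_n=n^{-\alpha}\exp\{C(\log n)^{2/3}\log\log n\}=n^{-\alpha+o(1)} .$$

The first result is a universal coding theorem, on which the upper bounds rest.

**Theorem 1.** For every $\mu\in\mathcal F_{\mathcal Z}(\delta,M)$ and every $n\ge3$,

$$D(\mu_n\Vert Q_n^{\mathcal Z})\le n\,r_n .$$

We next consider the entropy rate. Infima below are over all estimators based on $n$ consecutive observations.

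**Theorem 2.** Let $q=|\mathcal Y|$.

(a) For every law in $\mathcal F_{\mathcal Y}(\delta,M)$,

$$\mathbb E|\widehat h_n-h(\boldsymbol Y)|\le Cn^{-1/2}+r_n .$$

(b) If $\delta>\log q$, then for every such law $\sqrt n(\widehat h_n-h(\boldsymbol Y))$ converges in distribution to $N(0,\sigma_h^2)$, where

$$\sigma_h^2=\lim_n n^{-1}\operatorname{Var}\log\mu(Y_1^n)\in[0,\infty).$$

(c) Let $M\ge q^3$. Then $\inf_{\widetilde h}\sup_{\mathcal G_{\mathcal Y}(\delta,M)}\mathbb E|\widetilde h-h(\boldsymbol Y)|\ge cn^{-1/2}$. If $\delta<\log q$, then for every $\gamma>\alpha$,

$$\liminf_{n\to\infty}\ \inf_{\widetilde h}\ \sup_{\mathcal G_{\mathcal Y}(\delta,M)}\mathbb P\big(|\widetilde h-h(\boldsymbol Y)|>n^{-\gamma}\big)\ge\tfrac12 .$$

The transfer entropy rate behaves in the same way, with the joint alphabet in place of $\mathcal Y$.

**Theorem 3.** Let $|\mathcal X|,|\mathcal Y|\ge2$ and $q=|\mathcal X||\mathcal Y|$, and write $T=T(\boldsymbol X\to\boldsymbol Y)$.

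(a) For every law in $\mathcal F_{\mathcal Z}(\delta,M)$,

$$\mathbb E|\widehat T_n-T|\le Cn^{-1/2}+r_n .$$

If $T=0$, then $\mathbb E|\widehat T_n|\le r_n$.

(b) If $\delta>\log q$, then for every such law $\sqrt n(\widehat T_n-T)$ converges in distribution to $N(0,\sigma_T^2)$, where

$$\sigma_T^2=\lim_n\frac1n\operatorname{Var}\sum_{t=1}^n\log\frac{\mu(Y_t\mid Z_1^{t-1})}{\mu(Y_t\mid Y_1^{t-1})}\in[0,\infty).$$

(c) Let $M\ge q^3$. Then $\inf_{\widetilde T}\sup_{\mathcal G_{\mathcal Z}(\delta,M)}\mathbb E|\widetilde T-T|\ge cn^{-1/2}$. If $\delta<\log q$, then for every $\gamma>\alpha$,

$$\liminf_{n\to\infty}\ \inf_{\widetilde T}\ \sup_{\mathcal G_{\mathcal Z}(\delta,M)}\mathbb P\big(|\widetilde T-T|>n^{-\gamma}\big)\ge\tfrac12 .$$

Thus, for $M\ge q^3$, the minimax risk has exact order $n^{-1/2}$ when $\delta>\log q$, and it is $n^{-\alpha+o(1)}$ when $\delta\le\log q$. This holds on both $\mathcal F$ and $\mathcal G$, so hidden components cost nothing in the exponent.

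**Corollary 1.** In the setting of Theorem 3, the following hold on $\mathcal F_{\mathcal Z}(\delta,M)$.

(a) Let $0<\gamma<\alpha$. The test that rejects $T=0$ when $\widehat T_n>n^{-\gamma}$ has level tending to zero, uniformly on the class. Its power tends to one at every law with $T>0$.

(b) Suppose that $\delta>\log q$ and $\sigma_T>0$. Compute $\widehat T_n$ on each of a fixed number $m\ge2$ of consecutive samples of length $n$. The Student interval built from these $m$ values has asymptotically exact coverage for $T$.

## 4. Comparison with the plug-in estimators

Let $\widehat H_n^k$ and $\widehat T_n^k$ be the estimators of Santana and Ferreira (2026). They evaluate $H(Y_0\mid Y_{-k+1}^{-1})$ and $H(Y_0\mid Y_{-k+1}^{-1})-H(Y_0\mid Z_{-k+1}^{-1})$ under the empirical law of the $k$-blocks of the periodically extended sample.

**Proposition 1.** Fix $c_0<1/\log4$. For every large $n$, there is a Markov chain on $\{-1,1\}^2$ with $\theta_0=1$ such that, for all $2\le k\le c_0\log n$,

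$$\mathbb E\widehat H_n^k-h(\boldsymbol Y)\ge\frac c{\log n},\qquad \mathbb E\widehat T_n^k-T(\boldsymbol X\to\boldsymbol Y)\ge\frac c{\log n},$$

where $c>0$ is an absolute constant.

These block lengths are those allowed in their theorem on the transfer entropy rate. On the same chains, Theorems 2 and 3 give risk $O(n^{-1/2})$ uniformly.

## 5. Proofs

### 5.1. Proof of Theorem 1

Since $Q_n^{\mathcal Z}\ge q^{-n}/(2n)$, we may assume that $n$ is large in terms of $q,\delta,M$. In this subsection we reverse time. Thus $\{\theta_t\le j,Z_t=a\}\in\sigma(U_t^{t+j})$, and the reversal in (2.1) disappears.

**Step 1: cutting the trajectory.** For $j\ge0$, let block $j$ be $[[jb+1,(j+1)b]]$, and let $V_j$ be the vector of driving variables in it. Call block $j$ *covered* if $t+\theta_t>(j+1)b$ for some $t\in[[1,jb]]$, and *free* otherwise. Block $0$ is free.

**Lemma 1.** Suppose that $\delta b\ge1$. The probability that a given set of $R$ consecutive blocks contains at most $s$ free blocks is at most

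$$\rho(R,s):=e^{-\delta b(R-s)}\big(e(1+Mb)\big)^R .$$

*Proof.* Assume that $R>s$. For each covered block $j$ in the set, let $t(j)\ge1$ be the smallest time that covers it. The map $t(\cdot)$ is nondecreasing: if $j<j'$ and $t(j')<t(j)$, then $t(j')$ would also cover $j$.

Let $t_1<\dots<t_m$ be its values, and let $j_i$ be the last block with $t(j_i)=t_i$. With $t_{m+1}=\infty$, put

$$I_i=[[\,t_i,\ \min\{(j_i+1)b,\ t_{i+1}-1\}\,]].$$

These intervals are nonempty and disjoint, and $\theta_{t_i}\ge|I_i|$. Since $j_1<\dots<j_m$, their union contains every covered block of the set. Hence $\sum_i|I_i|\ge b(R-s)$.

The indices $j_i$ and the lengths $l_i=|I_i|$ determine the intervals, by reconstruction from right to left. For fixed intervals, the events $\{\theta_{t_i}\ge l_i\}\in\sigma(U_{I_i})$ are independent. A union bound therefore gives

$$\sum_m\binom Rm\sum_{\substack{l_1,\dots,l_m\ge1\\ \sum l_i\ge b(R-s)}}\ \prod_iMe^{-\delta l_i}\ \le\ e^{-(\delta-1/b)b(R-s)}\Big(1+M\sum_{l\ge1}e^{-l/b}\Big)^R,$$

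which is at most $\rho(R,s)$. ∎

For large $n$, we have $\rho(R,0)\to0$ as $R\to\infty$, so almost surely there are infinitely many free blocks. Cutting $Z_1^\infty$ at the start of each free block produces a sequence of words. Grouping them $b$ at a time produces phrases $\Pi_1,\Pi_2,\dots$

From now on, take

$$R=\Big\lceil\frac{\log n}{b(\delta+\log q)}\Big\rceil,\qquad S=(2q^b)^R\le2^Rq^b\,n^{1-\alpha}\le n .$$

There are $\sum_{j=1}^R2^{j-1}q^{bj}\le S$ nonempty sequences of words of total size at most $R$. So there are at most $S$ phrases of size at most $R$, and an array contains at most $3S$ matrices. Consequently,

$$\log|\mathcal A_R|\le3Sd^2\log(5dn^{20}).\tag{5.1}$$

**Step 2: transfer operators.** For $a\ge0$ and a word $w$ of size $j$, let $E_a(w)$ be the event that $Z_{ab+1}^{(a+j)b}=w$ and that $j$ is the least positive integer satisfying

$$t+\theta_t\le(a+j+1)b\quad\text{for all }t\in[[ab+1,(a+j)b]].$$

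By Assumption (A), $E_a(w)\in\sigma(V_a,\dots,V_{a+j})$. If block $a$ is free, no time $t\le ab$ covers a later block. In that case $E_a(w)$ says exactly that the word starting at block $a$ is $w$.

For words $w_i$ of sizes $j_i$, set $E_a(w_1,\dots,w_m)=E_a(w_1)\cap E_{a+j_1}(w_2)\cap\cdots$. Its probability does not depend on $a$, and we denote it by $p(w_1,\dots,w_m)$. For fixed $m$ these events are disjoint, so their probabilities sum to at most one. We use the same notation for sequences of phrases.

Let $\mathcal H$ be the real $L^2$ space of the law of $V_0$. Let $K_w$ be the integral operator on $\mathcal H$ with kernel

$$K_w(v,v')=\mathbb P\big(E_0(w)\mid V_0=v,\ V_j=v'\big)\in[0,1].$$

Successive events in the intersection above share exactly one of the independent variables $V_i$. By Fubini's theorem,

$$p(w_1,\dots,w_m)=\langle1,K_{w_1}\cdots K_{w_m}1\rangle .\tag{5.2}$$

For a phrase $u=(w_1,\dots,w_b)$, let $K_u=K_{w_1}\cdots K_{w_b}$. Its kernel also takes values in $[0,1]$. Bounding the first and last kernels by one shows that the kernel of $K_{u_1}\cdots K_{u_m}$ is at most $p(u_2,\dots,u_{m-1})$ when $m\ge3$. The operator norm is at most the supremum of the kernel. Therefore, for every $m\ge0$,

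$$\sum_{u_1,\dots,u_m:\ 1\le|u_i|\le R}\|K_{u_1}\cdots K_{u_m}\|\le S^2\le n^2 .\tag{5.3}$$

This bound is uniform in $m$, which prevents approximation errors from growing exponentially.

**Step 3: reduction to finitely many parameters.**

**Lemma 2.** Let $\mathcal L$ be a set of finite strings over at most $N$ letters, closed under taking substrings. To each letter $a$ attach operators $P_a,P'_a$ with $\|P_a-P_a'\|\le\eta$. Write $P_x,P'_x$ for the ordered products along a string $x$. Suppose that $\sum_{x\in\mathcal L,|x|=j}\|P_x\|\le\Gamma$ for $0\le j\le m$, and that $mN\eta\Gamma\le1$. Then

$$\sum_{x\in\mathcal L,\ |x|=m}\|P'_x-P_x\|\le2mN\eta\Gamma^2 .$$

*Proof.* Expand each factor as $P_a+(P'_a-P_a)$. The terms with differences at $i$ prescribed positions contribute at most $(N\eta)^i\Gamma^{i+1}$, as one sees by summing separately over these $i$ letters and the $i+1$ remaining substrings. The total is at most $\Gamma[(1+N\eta\Gamma)^m-1]\le2mN\eta\Gamma^2$. ∎

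**Lemma 3.** There is $G\in\mathcal A_R$ such that $\sum_{\mathbf u}|p(\mathbf u)-p_G(\mathbf u)|\le3n^{-5}$, where the sum is over all runs.

*Proof.* Each $K_w$ has Hilbert–Schmidt norm at most one. Truncating its singular value decomposition gives $K_w=F_w+N_w$, with $\operatorname{rank}F_w\le d/b$ and $\|N_w\|\le(d/b)^{-1/2}\le n^{-12/b}$. For a phrase $u=(w_1,\dots,w_b)$, define

$$\widetilde K_u:=K_u-N_{w_1}\cdots N_{w_b}=\sum_{i=1}^bN_{w_1}\cdots N_{w_{i-1}}F_{w_i}K_{w_{i+1}}\cdots K_{w_b}.$$

As in Ky Fan's inequality for singular values of products, the ranks add and the errors multiply:

$$\operatorname{rank}\widetilde K_u\le d,\qquad\|K_u-\widetilde K_u\|\le n^{-12}.$$

Apply Lemma 2 with $N=n$, $\eta=n^{-12}$ and $\Gamma=n^2$, using (5.3). For $m\le n$, this gives

$$\sum_{1\le|u_i|\le R}\|K_{u_1}\cdots K_{u_m}-\widetilde K_{u_1}\cdots\widetilde K_{u_m}\|\le2n^{-6}.\tag{5.4}$$

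Let $A_u:\mathbb R^d\to\mathcal H$ be a partial isometry onto the range of $\widetilde K_u$, and let $B_u=A_u^*\widetilde K_u$. Then $\widetilde K_u=A_uB_u$, $\|A_u\|\le1$ and $\|B_u\|\le2$. For the dummy phrase, let $A_\varnothing x$ be the constant function $x_1$, and let $B_\varnothing f=(\langle1,f\rangle,0,\dots,0)$.

Put $G_0(u,u')=B_uA_{u'}$. This matrix has entries in $[-2,2]$, and

$$G_0(u_0,u_1)\cdots G_0(u_{j-1},u_j)=B_{u_0}\widetilde K_{u_1}\cdots\widetilde K_{u_{j-1}}A_{u_j}.\tag{5.5}$$

Round the entries toward zero to obtain an array $G$. Each matrix moves by at most $n^{-20}$ in operator norm.

Apply Lemma 2 again, now with pairs of phrases as letters. Take $\mathcal L$ to consist of the substrings of the strings $(\varnothing,u_1)(u_1,u_2)\cdots(u_m,\varnothing)$ arising from runs. By (5.3)–(5.5), the norms of the products (5.5) of any given length sum to at most $2(n+1)^2(n^2+1)\le n^5$. We may thus take $N=3n$, $\eta=n^{-20}$ and $\Gamma=n^5$. The total rounding error over runs of $m$ phrases is then at most $6(n+1)n^{-9}\le n^{-6}$.

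When both end phrases are dummy, the $(1,1)$ entry of (5.5) is $\langle1,\widetilde K_{u_1}\cdots\widetilde K_{u_{j-1}}1\rangle$. With (5.2) and (5.4), this gives $\sum|p-p_G|\le3n^{-6}$ over runs of $m$ phrases. Summing over $m\le n$ proves the stated bound. It also gives $\sum_{\mathbf u}p_G(\mathbf u)\le n+1$, so $G\in\mathcal A_R$. ∎

**Step 4: describing the sample.** Fix this $G$. Let $\mathcal B$ be the event that $E_a(\mathbf u)$ occurs for some $a<n$ and some run with $p_G(\mathbf u)<p(\mathbf u)/2$. Such runs satisfy $p\le2|p-p_G|$, so $\mathbb P(\mathcal B)\le6n^{-4}$.

We define a random list of pieces $\Xi$ whose concatenation is $Z_1^n$. On $\mathcal B$, it is a single raw string. Off $\mathcal B$, mark $\Pi_i$ if $|\Pi_i|+|\Pi_{i+1}|>R$ or if $\Pi_i$ ends after time $n$. The maximal stretches of unmarked phrases are runs, and the remaining stretches of $Z_1^n$ are taken as raw strings.

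Let $\lambda(\Xi)$ be the number of raw symbols. The list has at most $2\lambda(\Xi)+1$ pieces.

Suppose that a site lies in a phrase with $|\Pi_i|+|\Pi_{i+1}|>R$. Then its block belongs to a set of $R$ consecutive blocks of which at most $2b$ are free. There are at most $R$ possible such sets. Any other marked phrase that meets $[[1,n]]$ straddles time $n$ and has at most $bR$ sites. By Lemma 1,

$$\mathbb E\lambda(\Xi)\le nR\,\rho(R,2b)+bR+1.\tag{5.6}$$

Fix a possible value $\xi$ of $\Xi$. It determines the starting block $a$ of each of its runs $\mathbf u$, and $\{\Xi=\xi\}$ implies each of the events $E_a(\mathbf u)$. Distinct runs are separated by at least one whole block, so these events depend on disjoint sets of the $V_i$. Hence

$$\mathbb P(\Xi=\xi)\le\prod_{\mathbf u\text{ in }\xi}p(\mathbf u)\le\prod_{\mathbf u\text{ in }\xi}2p_G(\mathbf u)\le\omega(\xi)\,(8n)^{2\lambda(\xi)+1}q^{\lambda(\xi)},$$

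where $\omega(\xi)$ is the weight of the list. Since $Z_1^n$ is a function of $\Xi$, the log-sum inequality yields

$$D(\mu_n\Vert Q_G)\le\sum_\xi\mathbb P(\Xi=\xi)\log\frac{\mathbb P(\Xi=\xi)}{\omega(\xi)}\le C\big(1+\mathbb E\lambda(\Xi)\big)\log n .$$

Combining this with (2.1), (5.1) and (5.6), we obtain

$$D(\mu_n\Vert Q_n^{\mathcal Z})\le C\big[Sd^2+bR+nR\,\rho(R,2b)\big]\log n .$$

Finally, $e^{-\delta bR}\le n^{-\alpha}$, and each of $R$, $b^2$ and $\log d$ is $O((\log n)^{2/3})$. The right-hand side is therefore at most $nr_n$. ∎

### 5.2. Proof of parts (a) and (b) of Theorems 2 and 3

We repeatedly use an elementary fact. Reveal the symbols in the order $Y_1,X_1,Y_2,X_2,\dots$ Let $W$ be a sum, over a fixed set of these steps, of the logarithm of the true conditional probability of the new symbol divided by its probability under another predictor. Successive conditioning gives $\mathbb Ee^{-W}\le1$. Hence

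$$\mathbb EW\ge0,\qquad\mathbb P(W<-x)\le e^{-x},\qquad\mathbb E|W|\le\mathbb EW+2.\tag{5.7}$$

For an interval $I$ with left endpoint $a$, put

$$\Lambda_I=-\sum_{t\in I}\log\mu(Y_t\mid Z_a^{t-1}),\qquad\Lambda'_I=-\log\mu(Y_I).$$

The second quantity is the first one for the process $\boldsymbol Y$ alone. By Example 1, everything proved for $\Lambda$ also holds for $\Lambda'$.

**Step 1: reduction to the true likelihood.** Write $\log(\mu_n/Q_n^{\mathcal Z})(Z_1^n)=W_Y+W_X$, where $W_Y$ collects the $Y$-steps and $W_X$ the $X$-steps. By (5.7) and Theorem 1,

$$\mathbb E|W_Y|\le\mathbb E(W_Y+W_X)+2\le nr_n+2 .$$

The same bound holds for $\boldsymbol Y$ alone, because a smaller alphabet has a larger exponent $\alpha$. After enlarging the constant in $r_n$, we get

$$\mathbb E\big|n\widehat h_n-\Lambda'_{[[1,n]]}\big|+\mathbb E\big|n\widehat T_n-(\Lambda'-\Lambda)_{[[1,n]]}\big|\le nr_n.\tag{5.8}$$

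**Step 2: almost additivity.** Let $O_j=\{\theta_t<t\text{ for all }t>j\}$, so that $\mathbb P(O_j^c)\le Ce^{-\delta j}$. For every $B\in\sigma(Z_{j+1}^\infty)$, the event $B\cap O_j$ belongs to $\sigma(U_1^\infty)$. It is therefore independent of $Z_{-\infty}^0$. In particular, $\boldsymbol Z$ is $\phi$-mixing, with $\phi(j+1)\le\mathbb P(O_j^c)$.

**Lemma 4.** For adjacent finite intervals $I,J$, we have $\|\Lambda_I+\Lambda_J-\Lambda_{I\cup J}\|_2\le C$.

*Proof.* Let $I$ end at $0$ and $J$ start at $1$. Put

$$\iota=\log\frac{\mu(Z_{I\cup J})}{\mu(Z_I)\mu(Z_J)},\qquad J'=J\setminus[[1,j]].$$

By the independence just noted,

$$\nu(z):=\mathbb P(Z_{I\cup J}=z,\ O_j)\le\mu(z_I)\mu(z_{J'}).$$

Also $\mathbb E[\mu(Z_{J'})/\mu(Z_J)]\le q^j$, so this ratio exceeds $e^{x/2}$ with probability at most $q^je^{-x/2}$. If the ratio is at most $e^{x/2}$ at $z$ and $\iota(z)>x$, then $\nu(z)\le e^{-x/2}\mu(z)$. Thus

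$$\mathbb P(\iota>x)\le Ce^{-\delta j}+(q^j+1)e^{-x/2}.$$

Taking $j=\lfloor x/(4\log q)\rfloor$ gives $\mathbb P(\iota>x)\le Ce^{-cx}$.

Now split $\iota=\Delta_Y+\Delta_X$ into the contributions of the $Y$-steps and the $X$-steps in $J$. Then $\Delta_Y=\Lambda_I+\Lambda_J-\Lambda_{I\cup J}$. Both terms satisfy (5.7), the competing predictor being the one that ignores $Z_I$. Hence $\mathbb P(\Delta_Y<-x)\le e^{-x}$ and $\mathbb P(\Delta_Y>2x)\le\mathbb P(\iota>x)+e^{-x}$. ∎

Let $a_n=\mathbb E\Lambda_{[[1,n]]}=\sum_{t\le n}H(Y_t\mid Z_1^{t-1})$. Lemma 4 gives $|a_n+a_m-a_{n+m}|\le C$. Letting $m\to\infty$ yields

$$|\mathbb E\Lambda_{[[1,n]]}-nh(\boldsymbol Y\mid\boldsymbol X)|\le C,\qquad|\mathbb E\Lambda'_{[[1,n]]}-nh(\boldsymbol Y)|\le C.\tag{5.9}$$

**Step 3: fluctuations.** We use two standard facts (Billingsley, 1968, Section 20).

- Square-integrable functions of a past and a future at distance $j$ have correlation at most $2\phi(j)^{1/2}$ in absolute value.
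- For a stationary, centered, square-integrable sequence with $\sum_j\phi(j)^{1/2}<\infty$, the variance of the $n$th partial sum divided by $n$ converges. The rescaled partial-sum process converges to a Brownian motion with that variance, possibly zero.

Let $\Sigma_I$ be the centered version of $\Lambda'_I$ for Theorem 2, and of $\Lambda'_I-\Lambda_I$ for Theorem 3. Partition $[[1,n]]$ into consecutive intervals $I_i$ of length $k$, the last one possibly shorter. Merge neighboring intervals in pairs, and repeat until one interval remains.

Stage $l\ge0$ has at most $n/(2^lk)$ mergers. Their additivity defects are centered functions of $\boldsymbol Z$ on disjoint intervals, and they are bounded in $L^2$ by Lemma 4. By the correlation bound, their sum has variance at most $Cn/(2^lk)$. Summing the $L^2$ norms over $l$ gives

$$\Big\|\Sigma_{[[1,n]]}-\sum_i\Sigma_{I_i}\Big\|_2\le C\sqrt{n/k}.\tag{5.10}$$

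For $k=1$, the terms $\Sigma_{\{t\}}$ have variance bounded in terms of $q$, so $\|\Sigma_{[[1,n]]}\|_2\le C\sqrt n$. Together with (5.8) and (5.9), this proves the risk bounds in (a).

If $T=0$, then $(\Lambda'-\Lambda)_{[[1,n]]}$ satisfies (5.7) and has mean at most $C$. Its $L^1$ norm is thus bounded, and (5.8) gives the last assertion of Theorem 3(a).

For fixed $k$, the variables $\Sigma_{[[(i-1)k+1,ik]]}$ form a stationary, exponentially $\phi$-mixing sequence. So $n^{-1/2}\sum_i\Sigma_{I_i}$ converges to some $N(0,\sigma_k^2)$, with convergence of variances. By (5.10), every limit point of $n^{-1/2}\|\Sigma_{[[1,n]]}\|_2$ lies within $Ck^{-1/2}$ of $\sigma_k$. This sequence therefore has a limit $\sigma$, and $\sigma_k\to\sigma$.

Letting $n\to\infty$ and then $k\to\infty$ in (5.10) shows that $n^{-1/2}\Sigma_{[[1,n]]}$ converges to $N(0,\sigma^2)$. If $\delta>\log q$, then $\alpha>1/2$ and $\sqrt n\,r_n\to0$. Part (b) follows from (5.8) and (5.9). ∎

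### 5.3. Proof of part (c) of Theorems 2 and 3

We treat both problems together. Label the alphabets by $0,1,\dots$ and let $\tau$ denote the quantity to be estimated.

- For the entropy rate, take $\mathcal X=\{0\}$ and $\chi(0)=1$.
- For the transfer entropy rate, put $\chi(0)=1$, $\chi(1)=-1$, and $\chi=0$ elsewhere on $\mathcal X$.

Let $\kappa>0$ be the proportion of $x\in\mathcal X$ with $\chi(x)\ne0$. Let $f(\beta)=\log2-h_{\rm b}((1+\beta)/2)$.

**The parametric bound.** Let the $X_t$ be i.i.d. uniform, and let the $v_t$ be independent uniform variables on $[0,1]$. For $0<s\le s_0:=\min\{e^{-\delta},1/2\}$, set

$$Y_t=\mathbf 1\{v_t>(1+s\chi(X_{t-1}))/2\}.$$

Then $\theta_0\le1$ and $\mathbb P(\theta_0=1)\le s$, so the law lies in $\mathcal G_{\mathcal Z}(\delta,1)$. In the two problems, $\tau$ equals $\log2-f(s)$ and $\kappa f(s)$ respectively.

Two values of $s$ in $[s_0/2,s_0]$ at distance of order $n^{-1/2}$ give sample laws with bounded relative entropy. Their targets differ by at least $cn^{-1/2}$. Le Cam's two-point inequality gives the first assertion.

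**Construction for $\delta<\log q$.** Choose $\delta'\in(\delta,\log q)$ with $\delta'/(\delta+\log q)<\gamma$. For large $n$, set

$$r=\Big\lceil\frac{\log n}{\delta+\log q}\Big\rceil,\quad\ell=\lceil\sqrt r\rceil,\quad L=r+2\ell+3,\quad\varepsilon=(\delta'-\delta)e^{-\delta'(L+4)}.$$

The chain will consult a table $\boldsymbol\beta=(\beta_u)_{u\in\mathcal Z^r}$, with entries in $[0,1]$, only after a rare signal.

The driving variable $U_t=(\xi_t,c_t,x_t,v_t)$ has independent components. Here $\xi_t$ is uniform on $\mathcal Z$, $c_t$ is Bernoulli$(\varepsilon)$, $x_t$ is uniform on $\mathcal X$, and $v_t$ is uniform on $[0,1]$. Put $\mathsf o=(0,0)$ and $\mathsf e=(0,1)$. Call a time $s$ a *flag* if $Z_{s-\ell+1}^s=\mathsf o^\ell$.

At time $t$, use the first rule that applies.

1. If $t-1$ is a flag, set $Z_t=(x_t,1)$.
2. If $t-2$ is a flag, set $Z_t=\big(x_t,\mathbf 1\{v_t>(1+\beta\chi(X_{t-1}))/2\}\big)$, with $\beta$ chosen as follows. If $[[t-\ell-r-4,t-3]]$ contains no flag, take $\beta=\beta_u$ with $u=Z_{t-\ell-r-1}^{t-\ell-2}$, and call $t$ a *$u$-time*. Otherwise take $\beta=0$.
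3. If $t-3$ is a flag, set $Z_t=\mathsf e$.
4. Set $Z_t=\xi_t$, unless this would make $t$ a flag while $c_t=0$. In that case set $Z_t=\mathsf e$.

This update depends only on the last $L$ symbols. Whatever the initial past, an updated time $t$ can be a flag only if $c_t=1$. Indeed, rules 1 and 3 do not output $\mathsf o$. When rule 2 is used, $t-2$ is a flag and $t-1$ is not, so $Z_{t-1}\ne\mathsf o$.

**Coalescence.** Call $s\le0$ *good* if $\xi_s\ne\mathsf o$ and $c_t=0$ on $[[s-3,\min\{s+L,0\}]]$. Start the updates at time $s-3$, with $s$ good. Then only rule 4 is used on $[[s,\min\{s+L,0\}]]$, and $Z_s=\xi_s\ne\mathsf o$. The outputs on this interval therefore do not depend on the initial past. Neither do the later outputs, since the memory is $L$. Thus $\theta_0\le3-s$.

Let $N$ count the ones among $c_{-j-2},\dots,c_0$. Each of them prevents at most $L+4$ times in $[[-j+1,0]]$ from being good. If no time in that interval is good, all the remaining ones have $\xi_s=\mathsf o$. Since $\delta'<\log q$,

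$$\mathbb P(\theta_0\ge j+3)\le\mathbb E\,e^{-\delta'(j-(L+4)N)}\le e^{-\delta'j}\exp\{(j+3)\varepsilon e^{\delta'(L+4)}\}=e^{3\delta'}e^{-\delta(j+3)}.$$

Also $q^3e^{-\delta j}\ge1$ for $j\le3$. So every table defines a stationary law in $\mathcal G_{\mathcal Z}(\delta,q^3)$.

**Dependence on the table.** Drive all these stationary chains with the same variables. Every flag is followed by rules 1, 2 and 3 in that order. A symbol produced by rule 2 thus lies between two symbols different from $\mathsf o$. It affects neither the flags nor any output of rule 4.

Almost surely there are good times arbitrarily far in the past. By induction from such a time, the flags and the outputs of rule 4 are functions of $(\xi_t,c_t)_t$ alone. At a $u$-time, the string $u\mathsf o^\ell$ was produced entirely by rule 4. So the $u$-times are also functions of $(\xi_t,c_t)_t$, and

$$p_u:=\mathbb P(0\text{ is a }u\text{-time})$$

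does not depend on $\boldsymbol\beta$. Averaging the entropy of $Y_0$ given the past over the four rules gives

$$h(\boldsymbol Y\mid\boldsymbol X)=h_0-\kappa\sum_up_uf(\beta_u),$$

where $h_0$ does not depend on $\boldsymbol\beta$.

In the transfer entropy problem, $\chi(x_{t-1})$ has mean zero. Given $(\xi_t,c_t)_t$, the $Y$-symbols produced by rule 2 are therefore independent fair bits, and all other $Y$-symbols are determined. So the law of $\boldsymbol Y$ does not depend on $\boldsymbol\beta$. In both problems, we conclude that

$$\tau=\tau_0\pm\kappa\sum_up_uf(\beta_u),\tag{5.11}$$

with a fixed sign and with $\tau_0$ independent of $\boldsymbol\beta$.

**Frequency of the $u$-times.** Suppose that $c_t=0$ on $[[-\ell-r-4,-3]]$, that $c_{-2}=1$, that $\xi_{-\ell-2}\ne\mathsf o$, and that $\xi_{-\ell-1}^{-2}=\mathsf o^\ell$. Then $0$ is a $u$-time for some $u$. Hence, for large $n$,

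$$p_*:=\sum_up_u\ge\tfrac14\varepsilon q^{-\ell}=n^{-\delta'/(\delta+\log q)+o(1)}.\tag{5.12}$$

Under rule 4, every symbol has probability at most $1/q$, except for $\mathsf e$ after $\mathsf o^{\ell-1}$, which has probability at most $2/q$. Such exceptional positions are at least $\ell$ apart. Completing a flag has probability $\varepsilon/q$. So, given any past, the probability that the next $r+\ell$ symbols are produced by rule 4 and spell $u\mathsf o^\ell$ is at most

$$\bar p:=\varepsilon q^{-r}2^{r/\ell+1}.$$

In particular, $p_u\le\bar p=o(p_*)$. Moreover, $n\bar p\le e^{-(\delta'-\delta)r+o(r)}$.

The strings $u\mathsf o^\ell$ belonging to distinct $u$-times are disjoint, by the no-flag condition in rule 2. Fix an integer $m$ with $(m+1)(\delta'-\delta)>\log q$. If $N_u$ is the number of $u$-times in $[[1,n]]$, then

$$\mathbb P\big(\max_uN_u>m\big)\le q^r(n\bar p)^{m+1}\longrightarrow0 .\tag{5.13}$$

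**Two priors.** The function $f$ is not a polynomial. By the Hahn–Banach and Riesz theorems, some signed measure on $[0,1]$ annihilates the polynomials of degree at most $m$ but not $f$. Normalizing its positive and negative parts gives probabilities $\pi_0,\pi_1$. They do not depend on $n$, their first $m$ moments agree, and $\int f\,d\pi_0\ne\int f\,d\pi_1$.

Under hypothesis $i$, draw the $\beta_u$ independently from $\pi_i$. Given $(\xi_t,c_t,x_t)_t$, the likelihood of the sample is a product over $u$ of polynomials in $\beta_u$ of degree at most $N_u$. Its two prior averages agree whenever $\max_uN_u\le m$. By (5.13), the two mixture laws of $Z_1^n$ are at total variation distance $o(1)$.

On the other hand, (5.11) shows that the two prior means of $\tau$ differ by a fixed positive multiple of $p_*$. The prior variances are at most $\bar p\,p_*=o(p_*^2)$. By (5.12), $n^{-\gamma}=o(p_*)$.

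Given an estimator, choose the hypothesis whose prior mean is closer to its value. The two error probabilities of this test sum to at least $1-o(1)$. Outside an event of probability $o(1)$, a testing error forces an estimation error larger than $n^{-\gamma}$. So, for some table, that estimation error has probability at least $1/2-o(1)$. ∎

### 5.4. Proof of Corollary 1

Part (a) follows from Theorem 3(a) and Markov's inequality.

For (b), apply (5.8)–(5.10) to each of the $m$ samples, using a common grid of intervals of length $k$. By Lemma 4, aligning a sample with the grid changes $\Sigma$ by a quantity that is bounded in $L^2$ for fixed $k$. The Brownian limit in Section 5.2 has independent increments. Letting $n\to\infty$ and then $k\to\infty$, the $m$ normalized errors converge jointly to independent $N(0,\sigma_T^2)$ variables. The continuous mapping theorem gives the Student law with $m-1$ degrees of freedom. ∎

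### 5.5. Proof of Proposition 1

Let the $X_t$ be i.i.d. signs with mean $a=(\log n)^{-1/2}$, and let $Y_t=X_{t-1}X_t$. The pair is a Markov chain with $\theta_0=1$. A block of $\boldsymbol Y$ determines the corresponding block of $\boldsymbol X$ up to a global sign. Hence $h(\boldsymbol Y)=h(\boldsymbol Y\mid\boldsymbol X)=H(X_0)$ and $T(\boldsymbol X\to\boldsymbol Y)=0$.

For $k\ge2$, the population versions of both plug-in estimators exceed their targets by

$$\Delta_k=I(Y_0;X_{-1}\mid Y_{-k+1}^{-1})\ge\frac{a^2}2\,\mathbb E\operatorname{Var}(X_{-1}\mid Y_{-k+1}^{-1}),$$

where we used Pinsker's inequality.

Let $s=X_{-k}+\dots+X_{-1}$. The posterior odds of the true block against its negative are $((1+a)/(1-a))^s$. Since $k\le\log n$, we have $\mathbb E(as)^2\le a^2k+a^4k^2\le2$. So $|as|\le2$ with probability at least $1/2$, and on this event the conditional variance is bounded below by an absolute constant. Thus $\Delta_k\ge c/\log n$.

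Blocks of length $k$ whose starting points are more than $k$ apart are independent. The empirical and true $k$-block laws are therefore at expected total variation distance at most

$$\sqrt{(2k+1)4^k/n}+k/n,$$

which is bounded by a negative power of $n$. Two laws on at most $4^k$ points at distance $x$ have entropies differing by at most $h_{\rm b}(x)+xk\log4$. By concavity, both estimators are within $o(1/\log n)$ of their population versions in $L^1$. ∎

## 6. Final remarks

The exponential rate of coalescence and the size of the observed alphabet determine the minimax exponent for both information rates, with a transition at $\delta=\log q$. For $\delta<\log q$, the exponent in Theorem 1 is also optimal, since a better code would contradict Theorem 2(c) through the argument of Section 5.2.

Several questions remain. The mixture (2.1) is finite and explicit, but we have no polynomial-time algorithm for it. We have not determined the subpolynomial factor in the risk, or whether a central limit theorem holds at $\delta=\log q$. The lower bounds are minimax statements and use kernels with forbidden transitions, so a fixed non-nullness constant may allow a better exponent. Finally, coalescence times with subexponential tails are not covered.
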